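# Universal Feature Selection Beyond Sample Averages and the Local Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Xu, Zheng and Wornell showed that the leading singular vectors of the canonical dependence matrix give the best features for detecting a random attribute of a label $Y$. Their theorem compares $k$ sample averages in the limit of vanishing attribute strength. We remove both restrictions. For every joint distribution and every rotationally invariant ensemble, the local formula is an exact lower bound on the mean error exponent of the singular-vector features. No $k$ sample averages exceed it by more than a factor $1+O(|\mathcal Y|^{-1/2})$. When the two hypotheses are equally far from the prior, no continuous $k$-dimensional function of the empirical distribution exceeds it by more than a factor $1+O\bigl(\sqrt{\log(e|\mathcal Y|/k)/|\mathcal Y|}\bigr)$, and this rate is sharp. For general ensembles, we determine the best exponent of continuous statistics up to an absolute constant.

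## I. Introduction

Universal feature selection asks for a few features of the data $X$ that are useful for testing an attribute of the label $Y$, before that attribute is known. The main theorem on this problem [1, Theorem 1] identifies the best features with the leading singular vectors of the canonical dependence matrix (CDM). It supplies the operational meaning that [1] gives to the features of deep networks. A fuller treatment appears in [2, Section 5.4], and Tang and Han [3] allow noisy observations and approximate rotational symmetry.

These results share two restrictions. First, they are expansions as the attribute strength $\epsilon$ tends to zero, so they give no guarantee at a given strength. Second, they compare only averages of $k$ feature functions. A network can instead average arbitrarily many features and pass them through further layers before reducing to $k$ outputs [4]. Non-local exponents for restricted feature classes are studied through the mismatched divergence [5], [6], but those works do not address the optimality of the CDM features.

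In this paper, we first prove a non-asymptotic version of the theorem for sample averages. It holds at every strength for which a rotationally invariant ensemble exists. Its relative error tends to zero as the number of labels grows, uniformly over the data alphabet, the joint distribution and the features.

Our main result extends the comparison to all continuous $k$-dimensional statistics. For balanced ensembles, which include equiprobable binary attributes, the CDM features remain optimal up to a vanishing relative error, whose worst-case order we determine. For unbalanced ensembles they can lose an unbounded factor. A single Hellinger statistic accounts for this loss, up to an absolute constant.

The proof is topological. Borsuk–Ulam arguments are a classical source of worst-case bounds for continuous encoders [7]. For averages we use Gromov's partition method [8], as developed in [9], [10]. The closest geometric results are those of Akopyan and Karasev, who treat anisotropic Gaussian measures [11, Theorem 1.1] and odd maps under isotropic measures [11, Theorems 4.1 and 4.2]. We adapt their symmetric partition to obtain an anisotropic mean-square inequality on the sphere. Its centers are conditional means, which lets us control the exact K-L divergence.

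**Notations:** Alphabets are finite, marginals are positive, and logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $\lambda_i(\cdot)$ for eigenvalues in decreasing order. The symbols $C,c$ denote positive absolute constants that may change between occurrences.

## II. Preliminaries and Definitions

Let $X,Y$ be dependent. Put $d=|\mathcal Y|-1$ and fix $1\le k<\min\{|\mathcal X|,|\mathcal Y|\}$. The CDM is

$$\tilde B(y,x)=\frac{P_{XY}(x,y)-P_X(x)P_Y(y)}{\sqrt{P_X(x)P_Y(y)}}.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values and $\psi_i^Y,\psi_i^X$ its singular vectors. The *CDM features* are $f_i^*=\psi_i^X/\sqrt{P_X}$. We write

$$\Lambda_k=\sum_{i\le k}\sigma_i^2,\qquad \Lambda=\sum_i\sigma_i^2\le\frac dk\Lambda_k. \tag{1}$$

A distribution $P$ on $\mathcal Y$ has the information vector $(P-P_Y)/\sqrt{P_Y}$, which lies in the $d$-dimensional space $\mathcal I=(\sqrt{P_Y})^\perp$. Let $\ell_x$ be the information vector of $P_{Y|X}(\cdot|x)$. Then

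$$\mathbb E_X[\ell_X]=0,\qquad \mathbb E_X[\ell_X\ell_X^{\mathrm T}]=\tilde B\tilde B^{\mathrm T},\qquad \langle\ell_x,\psi_i^Y\rangle=\sigma_if_i^*(x),$$

where $\mathbb E_X$ is expectation under $P_X$. An attribute is a variable $V$ with $X\leftrightarrow Y\leftrightarrow V$. If $P_{Y|V}(\cdot|v)$ has information vector $\phi$, then $P_{X|V}(\cdot|v)$ equals

$$P_\phi(x)=P_X(x)\bigl(1+\langle\ell_x,\phi\rangle\bigr).$$

This formula defines a distribution whenever $\|\phi\|\le1/L$, where $L=\max_x\|\ell_x\|$.

**Definition 1 (RIE).** A *rotationally invariant ensemble* is a random attribute whose information vectors have a joint law invariant under all orthogonal maps of $\mathcal I$. Fix two attribute values, with information vectors $p,q$. Put

$$\epsilon=\operatorname{ess\,sup}\max\{\|p\|,\|q\|\},\qquad \delta=\epsilon L.$$

We call $\delta$ the *strength*. The ensemble is *balanced* if $\|p\|=\|q\|$ almost surely.

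Every RIE has $\delta\le1$. Indeed, the support of $p$ or of $q$ contains the whole sphere of radius $\epsilon$, and $P_\phi$ must be nonnegative there. Rotations have to preserve $\mathcal I$, which is why $d$ appears below where [1] has $|\mathcal Y|$.

**Definition 2 (Statistic).** A *$k$-dimensional statistic* is a continuous map $h$ from the distributions on $\mathcal X$ to $\mathbb R^k$. It is evaluated at the empirical distribution $\hat P_n$ of $n$ i.i.d. samples. It is *additive* if $h(Q)=\mathbb E_Q[f]$ for some $f:\mathcal X\to\mathbb R^k$. The additive statistic of $(f_1^*,\dots,f_k^*)$ is denoted by $h^*$.

A statistic must be read with finite resolution. Otherwise one sample average of a function with rationally independent values would reveal $\hat P_n$.

**Definition 3 (Error exponent).** A test between $P_1,P_2$ is a sequence of pairs of sets $U_1^n,U_2^n\subset\mathbb R^k$ with $\inf_n\operatorname{dist}(U_1^n,U_2^n)>0$. The exponent $E_h(P_1,P_2)$ is the supremum, over tests, of

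$$\liminf_{n\to\infty}-\frac1n\log\max_{j=1,2}P_j^n\{h(\hat P_n)\notin U_j^n\}.$$

The standard method of types gives the following formula.

**Lemma 1.** *For every statistic $h$,*

$$E_h(P_1,P_2)=\min_{h(Q_1)=h(Q_2)}\ \max_{j=1,2}D(Q_j\|P_j). \tag{2}$$

*Proof.* See Appendix A.

For additive $h$, this is the Chernoff exponent of the sample mean, the quantity expanded in [1]. As there, the test may depend on the attribute but the statistic may not. We study

$$\bar E(h)=\mathbb E[E_h(P_p,P_q)],\qquad \bar E_k^*=\sup_h\bar E(h),$$

where the supremum is over all $k$-dimensional statistics. The upper bounds assume

$$|\mathcal Y|\ge12,\qquad\text{or}\qquad |\mathcal Y|\ge4\ \text{ and }\ \delta\le\tfrac12. \tag{$*$}$$

With at least twelve labels, this places no condition on the RIE.

## III. Universal Feature Selection at Finite Strength

Define

$$A_k=\frac{\mathbb E\|p-q\|^2}{8d}\,\Lambda_k.$$

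The local theorem gives $\bar E(h)\le A_k+o(\epsilon^2)$ for each fixed additive $h$, with equality for $h^*$.

**Theorem 1 (Sample averages).** *For every $P_{XY}$ and every RIE,*

$$\bar E(h^*)\ge A_k. \tag{3}$$

*Under $(*)$, every additive $k$-dimensional statistic satisfies*

$$\bar E(h)\le\Bigl(1+\frac{C\delta}{\sqrt d}\Bigr)A_k. \tag{4}$$

*Proof.* See Appendix B.

Inequality (3) has no error term. By (4), the CDM features are asymptotically optimal among sample averages if either the attribute is weak or the number of labels is large.

## IV. Multi-Layer Statistics

We now allow every continuous statistic. This includes any network that averages features of the samples and then applies continuous layers with $k$ final outputs, whatever its width and depth. Define

$$R=\frac{\mathbb E(\|p\|-\|q\|)^2}{16d}\,\Lambda,\qquad \gamma=\sqrt{\frac{\log(ed/k)}d},$$

and let $h^\circ(Q)=\|\sqrt Q-\sqrt{P_X}\|$ be the one-dimensional Hellinger statistic.

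**Theorem 2 (Universal feature selection among continuous statistics).** *For every $P_{XY}$ and every RIE, $\bar E(h^\circ)\ge R$. Under $(*)$,*

$$\max\{A_k,R\}\le\bar E_k^*\le(1+C\delta\gamma)\left(\sqrt{\frac d{d-2}A_k}+2\sqrt R\right)^2. \tag{5}$$

*In particular, if the RIE is balanced, then*

$$A_k\le\bar E(h^*)\le\bar E_k^*\le\frac d{d-2}\,(1+C\delta\gamma)\,A_k. \tag{6}$$

*Proof.* See Appendix C.

### A. Balanced and Unbalanced Attributes

In (6), the statistic $h^*$ is chosen without knowing the ensemble, while its competitor may be tailored to the ensemble. Even so, the competitor's relative gain vanishes as $|\mathcal Y|\to\infty$, uniformly in everything else.

For general ensembles, (5) shows that the better of $h^*$ and $h^\circ$ is within a factor $9+o(1)$ of optimal as $|\mathcal Y|\to\infty$. Together with Theorem 1, it shows that the efficiency $\bar E(h^*)/\bar E_k^*$ lies between two absolute multiples of $A_k/(A_k+R)$.

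For example, a binary attribute with probabilities $\pi,1-\pi$ satisfies $\pi p+(1-\pi)q=0$, so

$$\frac R{A_k}=\frac{(1-2\pi)^2}2\cdot\frac\Lambda{\Lambda_k}.$$

The equiprobable case is balanced. For any other fixed $\pi$, the efficiency of the CDM features tends to zero exactly when $\Lambda_k/\Lambda\to0$. Hence (6) cannot hold for all RIEs.

### B. A Mean-Square Waist Inequality

By (2), an upper bound requires two distributions, close to the respective hypotheses, that $h$ fails to distinguish. We find them among the zeros of an odd map of the form $z\mapsto h(P_{m+z})-h(P_{m-z})$.

**Lemma 2.** *Let $N\ge2$, and let $\Psi$ be an odd continuous map from the closed unit ball of $\mathbb R^N$ to $\mathbb R^k$. Let $\theta$ be uniform on the unit sphere, let $\Sigma$ be positive semidefinite, and let $\eta>0$. There is a finite partition of the sphere such that $z=\mathbb E[\theta\mid\text{the cell containing }\theta]$ satisfies $\Psi(z)=0$ almost surely and*

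$$\mathbb E\bigl[(\theta-z)^{\mathrm T}\Sigma(\theta-z)\bigr]\le\frac1{N-1}\sum_{i\le\min\{k,N\}}\lambda_i(\Sigma)+\eta.$$

*Proof.* See Appendix D.

For the projection onto the top $k$ eigenvectors of $\Sigma$, the mean squared $\Sigma$-distance to the zero set is $\sum_{i\le k}\lambda_i(\Sigma)/N$. Thus no odd map improves on this projection by more than a factor $N/(N-1)$.

## V. Scoring Learned Features

The H-score of a feature $f:\mathcal X\to\mathbb R^k$ is $H(f)=\frac12\|\tilde B\Xi\|_{\mathrm F}^2$, where the columns of $\Xi$ form an orthonormal basis of the span of the vectors $\sqrt{P_X}\,(f_i-\mathbb E_Xf_i)$ [1]. Theorem 2 turns this score into a guarantee against all continuous statistics.

**Corollary 1.** *Fix $P_{XY}$ with $|\mathcal Y|\ge4$, and let $h_f$ be the additive statistic of $f$. Uniformly over $f$ and over balanced RIEs with $A_k>0$,*

$$\frac{\bar E(h_f)}{\bar E_k^*}\ge\frac{d-2}d\cdot\frac{2H(f)}{\Lambda_k}-O(\epsilon).$$

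*Proof.* See Appendix E.

By [1, Theorem 4], features minimizing the local approximation of the softmax log-loss have $2H(f)=\Lambda_k$. In the local regime their sample averages therefore attain at least a fraction $1-2/d-O(\epsilon)$ of the best exponent of any continuous $k$-dimensional statistic. That softmax approximation still requires weak dependence between $X$ and $Y$. Theorems 1 and 2 do not.

## VI. Tightness

Both error terms in (6) are necessary.

**Theorem 3.** *Let $X=Y$ be uniform, let $k+2\le|\mathcal Y|/4$, and let $0<\delta\le1$. Then*

$$\sup\frac{\bar E_k^*}{A_k}\ge\frac d{d-1}\,(1+c\delta\gamma),$$

*where the supremum is over balanced RIEs of strength at most $\delta$ with $A_k>0$.*

*Proof.* See Appendix F.

In this range of $k$, the worst-case relative excess over the local formula is therefore

$$\Theta\left(\frac1d+\delta\sqrt{\frac{\log(ed/k)}d}\right).$$

As $\delta\to0$, the worst-case ratio lies between $d/(d-1)$ and $d/(d-2)$. We do not determine its exact value, or the best constant for unbalanced ensembles.

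## Appendix

### A. Proof of Lemma 1

The constraint set in (2) is compact and $D$ is jointly lower semicontinuous. Hence the minimum is attained and is a lower semicontinuous, thus measurable, function of $(P_1,P_2)$.

Let $r\ge0$ be below the minimum. The compact sets $U_j=h(\{Q:D(Q\|P_j)\le r\})$ are disjoint, so they define a test. Its error probabilities are at most $(n+1)^{|\mathcal X|}e^{-nr}$.

Conversely, let $h(Q_1)=h(Q_2)$ with both divergences finite, and take a test whose sets are at distance at least $\eta>0$. Choose $n$-types $Q_j^n\to Q_j$ supported within the support of $Q_j$. For large $n$ we have $\|h(Q_1^n)-h(Q_2^n)\|<\eta$, so $h(Q_j^n)\notin U_j^n$ for some $j$. That type has probability at least $(n+1)^{-|\mathcal X|}e^{-nD(Q_j^n\|P_j)}$ under $P_j^n$. ∎

### B. Proof of Theorem 1

Throughout the appendices, put

$$m=\frac{p+q}2,\qquad w=\frac{p-q}2,\qquad M(x)=\langle\ell_x,m\rangle,\qquad W(x)=\langle\ell_x,w\rangle.$$

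The first lemma uses the variational bound on divergence that also underlies [5].

**Lemma 3.** *If $h$ is additive and $F$ is a linear combination of its features, then*

$$E_h(P_p,P_q)\ge\mathbb E_X\bigl[W\sinh F-(1+M)(\cosh F-1)\bigr]. \tag{7}$$

*Proof.* If $h(Q_1)=h(Q_2)$, then $\mathbb E_{Q_1}F=\mathbb E_{Q_2}F$. Apply $D(Q\|P)\ge\mathbb E_Qg+1-\mathbb E_Pe^g$ to $(Q_1,P_p,-F)$ and to $(Q_2,P_q,F)$, and average. This gives

$$\max\{D(Q_1\|P_p),D(Q_2\|P_q)\}\ge1-\tfrac12\mathbb E_X\bigl[(1+M+W)e^{-F}+(1+M-W)e^F\bigr].$$

Since $\mathbb E_XM=0$, the right side equals that of (7). ∎

*Proof of (3).* Let $\Pi$ be the orthogonal projection onto the span of $\psi_1^Y,\dots,\psi_k^Y\in\mathcal I$. Take $F(x)=\langle\ell_x,\Pi w\rangle$, which is a combination of $f_1^*,\dots,f_k^*$, and average (7) over the RIE.

The orthogonal map $-I$ changes the sign of $M(\cosh F-1)$. The orthogonal map $2\Pi-I$ changes the sign of $(W-F)\sinh F$. Both terms therefore have mean zero. Moreover,

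$$y\sinh y-\cosh y+1=\sum_{j\ge1}\frac{(2j-1)y^{2j}}{(2j)!}\ge\frac{y^2}2.$$

Using $\mathbb E[ww^{\mathrm T}]=(\mathbb E\|w\|^2/d)I$ on $\mathcal I$, we obtain

$$\bar E(h^*)\ge\tfrac12\mathbb E\,\mathbb E_XF^2=\frac{\mathbb E\|w\|^2}{2d}\Lambda_k=A_k.\qquad∎$$

The upper bounds (4) and (5) are concave in $(A_k,R)$. To prove them, we may therefore condition on $s=\|p\|$, $t=\|q\|$ and $\langle p,q\rangle$, keeping the original $\epsilon$ and $\delta$. We can then write

$$p=p_+=se_+,\qquad q=p_-=te_-,\qquad e_\pm=\alpha\mu\pm\beta\theta. \tag{8}$$

Here $\alpha,\beta\ge0$ are fixed, $\alpha^2+\beta^2=1$, and $(\mu,\theta)$ is a uniformly random orthonormal pair in $\mathcal I$.

Symbols with $\ell_x=0$ contribute nothing below and are omitted. For $z$ in the unit ball of $\mu^\perp\subset\mathcal I$, define

$$\rho_x(z)=\frac{\sqrt{\langle\ell_x,\mu\rangle^2+\langle\ell_x,z\rangle^2}}{\|\ell_x\|},\qquad G_x(z)=\frac{\delta\rho_x(z)}{1-\delta\rho_x(z)}.$$

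The function $G_x$ is convex, with values in $[0,\infty]$. By Cauchy–Schwarz,

$$\frac1{1+\langle\ell_x,r(\alpha\mu\pm\beta z)\rangle}\le1+G_x(z)\qquad(0\le r\le\epsilon). \tag{9}$$

**Lemma 4.** *Under $(*)$, there is $0\le\tau\le C\delta\gamma$ such that, for all $x$,*

$$\|G_x(\theta)\|_4\le\frac{C\delta}{\sqrt d},\qquad \|(G_x(\theta)-\tau)_+\|_2\le\frac{C\delta k}{d^{3/2}}.$$

*Proof.* Write $G=G_x(\theta)$, $\rho=\rho_x(\theta)$ and $b=(d-2)/2$. Then $\rho^2$ has the $\mathrm{Beta}(1,b)$ law, so $\Pr(\rho>a)=(1-a^2)^b$.

If $\delta\le1/2$, then $G\le2\delta\rho$ and $\mathbb E\rho^4=8/(d(d+2))$. If $d\ge11$, then $G\le2\delta\rho/(1-\rho^2)$ and

$$\mathbb E\frac{\rho^4}{(1-\rho^2)^4}=\frac{2b}{(b-2)(b-3)(b-4)}\le\frac C{d^2}.$$

This proves the first bound.

Set $a^2=8\log(ed/k)/(d-2)$. If $a\le1/2$, take $\tau=2\delta a$. Then $G\le\tau$ on $\{\rho\le a\}$, and

$$\|(G-\tau)_+\|_2\le\|G\|_4\Pr(\rho>a)^{1/4}\le\|G\|_4\,\frac k{ed}.$$

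If $a>1/2$, then $d$ is bounded by an absolute constant, and $\tau=0$ suffices. ∎

We also use two standard estimates. If $e$ is uniform on the unit sphere of $\mathcal I$ and $T$ is symmetric and traceless, then

$$\|\langle\ell,e\rangle\|_{12}\le\frac{C\|\ell\|}{\sqrt d},\qquad \|\langle e,Te\rangle\|_{12}\le\frac{C\|T\|_{\mathrm F}}d. \tag{10}$$

They follow from moment equivalence for Gaussian linear and quadratic forms, since the norm and direction of a standard Gaussian vector are independent.

*Proof of (4).* Let $h(Q)=\mathbb E_Qf$. Let $\Pi$ now be the orthogonal projection onto a $k$-dimensional subspace of $\mathcal I$ containing the vectors $\mathbb E_X[f_i(X)\ell_X]$. Then $h(P_\phi)$ depends only on $\Pi\phi$. Set

$$u_\pm=m\pm(I-\Pi)w,\qquad Z=\Bigl\langle m,\Bigl(\Pi-\frac kdI\Bigr)w\Bigr\rangle,\qquad \lambda=\frac1{1+L^2|Z|}.$$

Since $\langle m,(I-\Pi)w\rangle=(1-k/d)\langle m,w\rangle-Z$, we have

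$$\|u_\pm\|^2\le\|m\|^2+\|w\|^2+2|\langle m,w\rangle|+2|Z|\le L^{-2}+2|Z|.$$

Thus $\|\lambda u_\pm\|\le1/L$, and $P_{\lambda u_+},P_{\lambda u_-}$ are distributions with the same value of $h$.

Since $p_\pm-\lambda u_\pm=(1-\lambda)p_\pm\pm\lambda\Pi w$, both $|\langle\ell_x,p_\pm-\lambda u_\pm\rangle|$ are at most

$$\Delta_x=|\langle\ell_x,\Pi w\rangle|+L^2|Z|\bigl(|\langle\ell_x,p\rangle|+|\langle\ell_x,q\rangle|\bigr).$$

For $y\ge-1$ we have $(1+y)\log(1+y)-y\le(y^2+|y|^3)/2$. Hence (2) and (9) give

$$E_h\le\frac12\sum_xP_X(x)\Bigl[\Delta_x^2\bigl(1+G_x(\theta)\bigr)+\Delta_x^3\bigl(1+G_x(\theta)\bigr)^2\Bigr]. \tag{11}$$

Polarization in the unit vectors along $m$ and $w$, followed by (10), gives $\|Z\|_{12}\le C\epsilon\|w\|\sqrt k/d$. Put

$$a_x=\frac{\|w\|\,\|\Pi\ell_x\|}{\sqrt d},\qquad b_x=\frac{\delta^2\|w\|\,\|\ell_x\|\sqrt k}{d^{3/2}}.$$

By Hölder's inequality and (10),

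$$\|\Delta_x\|_2\le a_x+Cb_x,\qquad \|\Delta_x\|_6\le C(a_x+b_x)\le\frac{C\delta}{\sqrt d}.$$

By Lemma 4, the expectation of the bracket in (11) is therefore at most

$$(a_x+Cb_x)^2+\frac{C\delta}{\sqrt d}(a_x+b_x)^2.$$

Finally, Ky Fan's inequality gives $\mathbb E_Xa_X^2\le2A_k$, and (1) gives $\mathbb E_Xb_X^2\le2\delta^4A_k/d$. Summing over $x$ and applying Minkowski's inequality proves (4). ∎

### C. Proof of Theorem 2

*Lower bounds.* The bound $A_k$ is (3). For $h^\circ$, we have

$$D(Q\|P)\ge\|\sqrt Q-\sqrt P\|^2\ge\bigl(h^\circ(Q)-h^\circ(P)\bigr)^2.$$

Thus (2) gives $E_{h^\circ}\ge\frac14\bigl(h^\circ(P_p)-h^\circ(P_q)\bigr)^2$.

For a uniform unit vector $e$, put $g(s)=\|h^\circ(P_{se})\|_2$. Conditional on $\|p\|=s$ and $\|q\|=t$, the triangle inequality in $L^2$ bounds the mean exponent below by $\frac14(g(s)-g(t))^2$. By symmetry,

$$g(s)^2=\mathbb E\bigl[2-\sqrt{1+y}-\sqrt{1-y}\bigr],\qquad y=s\langle\ell_X,e\rangle\in[-1,1].$$

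The power series of the integrand has nonnegative coefficients and begins with $y^2/4$. Hence $g(s)/s$ is nondecreasing and is at least $\frac12\sqrt{\Lambda/d}$. For $s>t$,

$$g(s)-g(t)\ge(s-t)\frac{g(s)}s\ge\frac{s-t}2\sqrt{\frac\Lambda d}.$$

The case $t>s$ is symmetric, so $\bar E(h^\circ)\ge R$. Appending zero coordinates to $h^\circ$ gives $\bar E_k^*\ge R$.

*Upper bound.* Use (8), and put $r=(s+t)/2$ and $r'=(s-t)/2$. Then

$$4r^2\beta^2\le(s-t)^2\alpha^2+(s+t)^2\beta^2=\|p-q\|^2. \tag{12}$$

Fix a statistic $h$ and condition on $\mu$. The map

$$\Psi(z)=h(P_{r(\alpha\mu+\beta z)})-h(P_{r(\alpha\mu-\beta z)})$$

is odd and continuous on the unit ball of $\mu^\perp$. Apply Lemma 2 with $N=d-1$ and with $\Sigma$ the compression of $\tilde B\tilde B^{\mathrm T}$ to $\mu^\perp$. We obtain a conditional mean $z$ of $\theta$ with $\Psi(z)=0$ and

$$\sum_xP_X(x)\,\mathbb E\bigl[\langle\ell_x,\theta-z\rangle^2\mid\mu\bigr]\le\frac{\Lambda_k}{d-2}+\eta. \tag{13}$$

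Put $u_\pm=r(\alpha\mu\pm\beta z)$. The pair $(P_{u_+},P_{u_-})$ is feasible in (2), and

$$p_\pm-u_\pm=\pm\bigl(r\beta(\theta-z)+r'e_\pm\bigr).$$

Taylor's theorem gives $D(Q\|P)\le\frac12\sum_x(Q(x)-P(x))^2/\min\{P(x),Q(x)\}$. With $\omega_x=1+G_x(\theta)+G_x(z)$, inequality (9) therefore yields

$$E_h\le\frac12\sum_xP_X(x)\,\omega_x\Bigl(r\beta\,|\langle\ell_x,\theta-z\rangle|+|r'|\max_\pm|\langle\ell_x,e_\pm\rangle|\Bigr)^2.$$

By Minkowski's inequality,

$$\mathbb E[E_h\mid\mu]\le\tfrac12\bigl(r\beta\sqrt{T_1}+|r'|\sqrt{T_2}\bigr)^2, \tag{14}$$

where

$$T_1=\sum_xP_X(x)\,\mathbb E\bigl[\omega_x\langle\ell_x,\theta-z\rangle^2\mid\mu\bigr],\qquad T_2=\sum_{x,\pm}P_X(x)\,\mathbb E\bigl[\omega_x\langle\ell_x,e_\pm\rangle^2\mid\mu\bigr].$$

Write $\|\cdot\|_{j,\mu}$ for $L^j$ norms conditional on $\mu$. Because $z$ is a conditional mean of $\theta$, every convex function has expectation at $z$ no larger than at $\theta$. We apply this to $\langle\ell_x,\cdot\rangle^4$, $G_x^2$ and $(G_x-\tau)_+^2$. Using $G_x\le\tau+(G_x-\tau)_+$, inequality (13) and Cauchy–Schwarz, we get

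$$T_1\le(1+2\tau)\Bigl(\frac{\Lambda_k}{d-2}+\eta\Bigr)+8\sum_xP_X(x)\,\|\langle\ell_x,\theta\rangle\|_{4,\mu}^2\,\|(G_x(\theta)-\tau)_+\|_{2,\mu},$$

$$T_2\le\sum_{x,\pm}P_X(x)\Bigl(\|\langle\ell_x,e_\pm\rangle\|_{2,\mu}^2+2\|\langle\ell_x,e_\pm\rangle\|_{4,\mu}^2\,\|G_x(\theta)\|_{2,\mu}\Bigr).$$

The right sides do not involve the partition, so no measurable choice of partitions is needed. Let $T_1',T_2'$ be these right sides with $\eta=0$. Letting $\eta\to0$ shows that (14) holds with $T_1',T_2'$.

Now average over $\mu$. Each of $\theta,e_+,e_-$ is uniform on the unit sphere of $\mathcal I$. Cauchy–Schwarz, Lemma 4, (10) and (1) give

$$\mathbb ET_1'\le(1+2\tau)\frac{\Lambda_k}{d-2}+\frac{C\Lambda}d\cdot\frac{\delta k}{d^{3/2}}\le(1+C\delta\gamma)\frac{\Lambda_k}{d-2},$$

$$\mathbb ET_2'\le(1+C\delta\gamma)\frac{2\Lambda}d.$$

By (12),

$$\frac{r^2\beta^2\Lambda_k}{2(d-2)}\le\frac d{d-2}A_k,\qquad\text{while}\qquad\frac{r'^2\Lambda}d=4R.$$

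A final application of Minkowski's inequality to (14) proves (5). Setting $R=0$ gives (6). ∎

### D. Proof of Lemma 2

If $k\ge N-1$, use a single cell. Then $z=0$, and the left side is $\operatorname{tr}\Sigma/N$, which is at most the average of the top $N-1$ eigenvalues. Assume from now on that $N\ge k+2$.

We use the following form of the Borsuk–Ulam theorem.

**Fact** ([10, Theorem 2.1]). *Let a finite group act smoothly and freely on a compact connected manifold of dimension $a$ without boundary, and by linear isometries on $\mathbb R^a$. Suppose some smooth equivariant map to $\mathbb R^a$ has zero as a regular value and vanishes on exactly one orbit. Then every continuous equivariant map to $\mathbb R^a$ has a zero.*

For a spherical cell $K$, let $|K|$ be its measure and $z_K=\mathbb E[\theta\mid K]$.

*Step 1: a partition whose means are zeros.* This is the symmetric tree construction of [11, Theorem 4.1], with Euclidean means as centers.

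Fix a list $\mathcal L_0,\dots,\mathcal L_{J-1}$ of $(k+2)$-dimensional coordinate subspaces. Let $\mathcal T$ be the set of sign strings of length less than $J$, which are the internal nodes of a binary tree. Choose a unit vector $u_*\in\mathbb R^{k+1}\subset\mathbb R^N$, and a unit vector $u_t\in\mathcal L_{|t|}$ for each $t\in\mathcal T$. These choices form the manifold $S^k\times(S^{k+1})^{\mathcal T}$. Define cells by

$$K_\varnothing=\{\theta:\langle u_*,\theta\rangle\ge0\},\qquad K_{t\pm}=K_t\cap\{\theta:\pm\langle u_t,\theta\rangle\ge0\}.$$

For any node $t$, let $g_t$ be the sum of $|K|\Psi(z_K)$ over the leaf cells of its subtree, with null cells contributing zero. This depends continuously on the normals, because $|K|$ and $\int_K\theta$ do and $\Psi$ is bounded. Consider the map with components

$$\mathsf F_*=g_\varnothing\in\mathbb R^k,\qquad \mathsf F_t=\bigl(|K_{t+}|-|K_{t-}|,\ g_{t+}-g_{t-}\bigr)\in\mathbb R\times\mathbb R^k.$$

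Its domain and target have the same dimension.

Label the children $t\pm$ by $\pm u_t$, and in the target by $\pm\mathsf F_t$. Tree automorphisms act by permuting these labels, and they fix the starred components. An additional involution negates all the normals, including $u_*$. On the target, it negates all the $\mathbb R^k$ components and fixes the scalar ones. These actions commute and generate a group of order $2^{|\mathcal T|+1}$. The map $\mathsf F$ is equivariant, since the involution replaces each cell by its negative and $\Psi$ is odd.

The action on the domain is free. An element involving the involution moves $u_*$. A nontrivial tree automorphism negates $u_t$ at a node $t$ closest to the root among those where it swaps children.

For a comparison map, write $u_*=(a_*,u_*')\in\mathbb R\times\mathbb R^k$ and $u_t=(a_t,b_t,u_t')\in\mathbb R\times\mathbb R\times\mathbb R^k$, and set

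$$\mathsf F^0_*=u_*',\qquad \mathsf F^0_t=(a_*b_t,u_t').$$

This map is smooth and equivariant. Its zeros are the $2^{|\mathcal T|+1}$ points with $a_*,a_t\in\{\pm1\}$. They are regular, and by freeness they form one orbit. The Fact gives a zero of $\mathsf F$.

At this zero, every cut bisects its cell, and induction from the root gives $g_t=0$ at every node. Thus every leaf has positive measure and satisfies $\Psi(z_K)=0$. The leaves and their negatives partition the sphere up to a null set.

*Step 2: the cells are thin.* Choose the list so that every $(k+2)$-dimensional coordinate subspace occurs $j$ times. For a cell $K$, the set $\hat K=\{s\theta:0\le s\le1,\ \theta\in K\}$ is a convex body with volume proportional to $|K|$.

Suppose a cut with normal in $\mathcal L$ bisects $\hat K$ into $\hat K^\pm$. Let $\pi$ be the projection onto $\mathcal L$. Let $v$ be the largest volume of a fiber of $\pi$ in $\hat K$, attained over a point $x_0$, with $v=1$ if $N=k+2$. By convexity, the fibers over $(x_0+\pi\hat K)/2$ have volume at least $2^{-(N-k-2)}v$. Hence

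$$2^{-N}v\operatorname{vol}(\pi\hat K)\le\operatorname{vol}\hat K=2\operatorname{vol}\hat K^\pm\le2v\operatorname{vol}(\pi\hat K^\pm).$$

The sets $\pi\hat K^\pm$ overlap in a null set. Each therefore has at most a fraction $1-2^{-N-1}$ of the volume of $\pi\hat K$.

Consequently, as $j\to\infty$, all $(k+2)$-dimensional coordinate projections of the leaf bodies have volume tending to zero uniformly. The same is true of all maximal minors of any matrix with $k+2$ columns from one leaf, since such a minor is, up to sign, $(k+2)!$ times the volume of a simplex inside a projection.

Let $S_K=\mathbb E[\theta\theta^{\mathrm T}\mid K]$, and draw the $k+2$ columns independently from $K$. Each principal minor of $S_K$ of order $k+2$ equals the mean square of the corresponding maximal minor, divided by $(k+2)!$. The sum of these principal minors is at least $\lambda_{k+2}(S_K)^{k+2}$. Thus, for any $\xi>0$, a large enough $j$ ensures

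$$\lambda_{k+2}(S_K)\le\xi\quad\text{for every leaf }K. \tag{15}$$

*Step 3: the covariance of a cell.* Put $\Gamma=S_K-z_Kz_K^{\mathrm T}$. We claim that

$$N\Gamma+z_Kz_K^{\mathrm T}\preceq I. \tag{16}$$

This is the Poincaré inequality for convex spherical domains [12], applied to linear functions. We derive it directly by differentiating the Brunn–Minkowski inequality, in the spirit of [13].

Let $\mathcal C$ be the convex cone over $K$, let $\mathbb B$ be the unit ball, and fix $v\in\mathbb R^N$. By Brunn–Minkowski, $\varphi(s)=\operatorname{vol}(\mathcal C\cap(\mathbb B+sv))^{1/N}$ is concave near zero. The radial function of $\mathbb B+sv$ is

$$s\langle v,\theta\rangle+\sqrt{1-s^2\|v\|^2+s^2\langle v,\theta\rangle^2}.$$

Integrating its $N$th power over $K$ and expanding gives

$$\frac{\varphi(s)}{\varphi(0)}=1+s\langle v,z_K\rangle+\frac{s^2}2\Bigl(Nv^{\mathrm T}S_Kv-(N-1)\langle v,z_K\rangle^2-\|v\|^2\Bigr)+O(s^3).$$

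The quadratic coefficient is nonpositive, which is (16).

The matrix on the left of (16) is also at most $NS_K$. By (15), its trace is therefore at most $k+1+N^2\xi$. Since $\|z_K\|^2=1-\operatorname{tr}\Gamma$, that trace equals $1+(N-1)\operatorname{tr}\Gamma$. Hence

$$\operatorname{tr}\Gamma\le\frac{k+N^2\xi}{N-1},\qquad 0\preceq\Gamma\preceq\frac I{N-1}.$$

Writing $\lambda_i=\lambda_i(\Sigma)$ and working in an eigenbasis of $\Sigma$, we conclude that

$$\operatorname{tr}(\Sigma\Gamma)\le\sum_{i\le k}\frac{\lambda_i-\lambda_k}{N-1}+\lambda_k\operatorname{tr}\Gamma\le\frac{\sum_{i\le k}\lambda_i+N^2\xi\lambda_k}{N-1}.$$

Average over the cells and take $\xi$ small. ∎

### E. Proof of Corollary 1

In (7), take $F$ to be the $L^2(P_X)$ projection of $W$ onto the span of the centered features. Centering does not change $E_{h_f}$. We have $\mathbb E_X[WF]=\mathbb E_XF^2=\|\Xi^{\mathrm T}\tilde B^{\mathrm T}w\|^2$ and $\max_x|F(x)|=O(\|w\|)$, with a constant depending only on $P_{XY}$.

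The right side of (7) is thus $\frac12\mathbb E_XF^2+O(\epsilon\|w\|^2)$. Averaging gives

$$\bar E(h_f)\ge\Bigl(\frac{2H(f)}{\Lambda_k}-O(\epsilon)\Bigr)A_k.$$

Condition $(*)$ holds for small $\epsilon$, so (6) completes the proof. ∎

### F. Proof of Theorem 3

Put $N=|\mathcal Y|=d+1$. Here $L=\sqrt d$, $\Lambda_k=k$, and $\langle\ell_x,\phi\rangle=\sqrt N\phi(x)$ for $\phi\in\mathcal I$.

Fix $0<a<\delta/\sqrt d$. For a uniformly random orthonormal pair $(\mu,\theta)$, take $p=a\mu+b\theta$ and $q=a\mu-b\theta$. Four equiprobable attribute values with information vectors $\pm p,\pm q$ form a balanced RIE. Its strength is at most $\delta$ for small $b>0$, and $A_k=b^2k/(2d)$.

Let $\kappa(\mu)$ be the sum of the $k$ largest eigenvalues of the quadratic form

$$\phi\mapsto\mathbb E_X\frac{\langle\ell_X,\phi\rangle^2}{1+a\langle\ell_X,\mu\rangle}=\sum_x\frac{\phi(x)^2}{1+a\sqrt N\mu(x)} \tag{17}$$

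on $\mu^\perp\subset\mathcal I$. The function $\kappa$ is continuous. We construct a statistic that uses the best additive features near each midpoint $P_{a\mu}$.

Fix $\mu_0$, and let $\Pi_0$ be the projection onto $k$ top eigenvectors of (17) at $\mu_0$. The functions

$$g_\theta(x)=\frac{\langle\ell_x,\Pi_0\theta\rangle}{1+a\langle\ell_x,\mu_0\rangle}$$

span a $k$-dimensional space. Let $h_{\mu_0}$ be the additive statistic of a basis of this space. Applying (7) with $F=bg_\theta$ gives

$$\liminf_{b\to0}\frac{E_{h_{\mu_0}}(P_p,P_q)}{b^2}\ge\mathbb E_X\Bigl[\langle\ell_X,\theta\rangle g_\theta-\tfrac12\bigl(1+a\langle\ell_X,\mu\rangle\bigr)g_\theta^2\Bigr].$$

The average of the right side over unit $\theta\perp\mu$ is continuous in $\mu$, and equals $\kappa(\mu_0)/(2(d-1))$ at $\mu_0$. Given $\eta>0$, it is therefore at least $\kappa(\mu)/(2(d-1))-\eta$ on a neighborhood of $\mu_0$.

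By compactness and regularity of the spherical measure, there are finitely many disjoint compact sets $S_j$ of total measure at least $1-\eta$, each contained in such a neighborhood of some $\mu_j$. Their images under the injective map $\mu\mapsto P_{a\mu}$ are disjoint and compact. By Tietze's theorem, some continuous $h$ agrees with $h_{\mu_j}$ on a neighborhood of the $j$th image, for every $j$.

The choice $Q_1=Q_2=P_{a\mu}$ shows that (2) tends to zero with $b$. By Pinsker's inequality, its minimizers tend to $P_{a\mu}$. Thus, for $\mu\in S_j$, we have $E_h\ge E_{h_{\mu_j}}$ for all small $b$. Applying Fatou's lemma and then letting $\eta\to0$ gives

$$\sup\frac{\bar E_k^*}{A_k}\ge\frac d{d-1}\cdot\frac{\mathbb E\kappa(\mu)}k. \tag{18}$$

The form (17) is a diagonal form restricted to a subspace of codimension two in $\mathbb R^N$. Cauchy interlacing and $(1+y)^{-1}\ge1-y$ give

$$\kappa(\mu)/k\ge1+a\sqrt N\,\nu,$$

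where $\nu$ is the $(k+2)$th largest entry of $-\mu$.

Let $\zeta$ be the $(k+2)$th largest of $N$ independent standard normal variables, and let $\Phi$ be their distribution function. Then $\mathbb E[1/\Phi(\zeta)]=N/(N-k-2)$. Since $\Phi$ is log-concave, $1/\Phi$ is convex, and Jensen's inequality yields

$$\mathbb E\zeta\ge\Phi^{-1}\Bigl(1-\frac{k+2}N\Bigr)\ge c\sqrt{\log(ed/k)}.$$

The last step uses $k+2\le N/4$ and $k+2\le3k$.

Subtracting the coordinate average from the normal vector gives a standard Gaussian vector in $\mathcal I$. Its direction has the law of $-\mu$ and is independent of its norm, whose mean is at most $\sqrt d$. Hence $\mathbb E\nu\ge\mathbb E\zeta/\sqrt d$, and

$$\mathbb E\kappa(\mu)/k\ge1+ca\sqrt{\log(ed/k)}.$$

Substitute this in (18) and let $a\uparrow\delta/\sqrt d$. ∎
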